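\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xihat}{\widehat{\Xi}_K}
\newcommand{\Xitilde}{\widetilde{\Xi}_K}

\title{\bf NetPTR Revisited: A Short Proof of Exact Private Community
Recovery on Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NetPTR, due to Wang and Shen (2026), tests whether the leading eigenspace of
a network is stable and, if it is, clusters a noisy copy of that eigenspace.
Their main theorem bounds its misclustering rate under the degree-corrected
stochastic blockmodel when the degree scale is at least $C\log n$, and gives
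exact recovery when the degree scale is at least of order $\sqrt n$. We prove
this theorem by one short argument, which shows more: under the same
hypotheses, the same algorithm recovers every label, down to degree
$C\log n$. The key step is an entrywise bound on the powers of the noise
matrix, obtained by induction on the exponent. The argument needs no sharp
spectral norm bound, Davis--Kahan theorem, leave-one-out eigenvectors, or
path counting. We also verify edge privacy directly in this degree range, for
$\varepsilon\le\log(1/\delta)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a network on $n$ nodes with adjacency matrix $A$, hidden labels
$\ell\in[K]^n$, and expected degrees of order $d$. The NetPTR procedure of
\citet{WS} estimates $\ell$ under edge differential privacy (edge-DP). It
evaluates a stability certificate for the $K$ leading eigenvectors of $A$.
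When the certificate is large, it adds Gaussian noise to these eigenvectors,
normalizes the rows, and runs $K$-means.

The main theorem of \citet[Section~4.1]{WS} makes two claims under the
degree-corrected stochastic blockmodel (DCSBM), for a stated range of privacy
parameters $(\varepsilon,\delta)$. For $d\gtrsim\log n$, the fraction of
misclustered nodes is $O(1/d+\log(1/\delta)/(\varepsilon d)^2)$. For
$d\gtrsim\sqrt n$, recovery is exact.

The established route to such a result has several parts. The term $1/d$
comes from the sharp bound $\|A-\E A\|\lesssim\sqrt d$, the Davis--Kahan
theorem, and a lemma that counts $K$-means errors \citep{LR}. Exact recovery
takes a second argument, carried out row by row.

The difficulty specific to NetPTR is that even the first claim needs row-wise
control. The certificate vanishes unless every row of the eigenvector matrix
has norm $O(n^{-1/2})$, and this must be shown at logarithmic degree without
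losing a logarithmic factor.

We give an elementary proof of the row-wise control, and we observe that it
makes the other parts unnecessary. The estimate that lets the network pass
the test also places every node in the correct cluster.

\subsection{Our Contributions}

First, we bound the entries of $W^kv$, where $W$ is the noise matrix and $v$
is a fixed vector, for all $k$ at once and for $d\ge\log_2n$
(Lemma~\ref{lem:powers}). We cut each walk at its last visit to its starting
node. The piece before the cut is bounded by the spectral norm, and the piece
after it by induction on $k$.

Second, we deduce that NetPTR, with its original certificate and noise level,
recovers all labels (Theorem~\ref{thm:main}). Both claims of \citet{WS}
follow at full strength (Corollary~\ref{cor:WS}). Their condition
$d\gtrsim\sqrt n$ disappears, and their condition on $\varepsilon$ is relaxed
by a factor of order $\log n$. Beyond elementary facts, the proof uses only
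Weyl's inequality and the matrix Bernstein inequality.

Third, for completeness, we prove privacy in the same degree range for
$\varepsilon\le\log(1/\delta)$ (Theorem~\ref{thm:DP}). Privacy is a separate
theorem in \citet{WS}, and our accuracy proof does not use it. We do not
treat their lower bound, their private estimate of the degree scale, or their
bipartite results.

\subsection{Related Literature}

Propose-test-release (PTR) is due to \citet{DL}, and NetPTR uses the
efficient version of \citet{STW}. The principle that incoherence reduces the
sensitivity of an eigenspace appears in \citet{DN} and in \citet{WS}. Other
edge-private algorithms achieve exact recovery in blockmodels
\citep{MNVT,Chen,CEKKL}. The proofs of \citet{WS} are in a supplement that we
have not seen, so our comparison of methods is with the literature cited
here.

{\it Matrix Perturbation.} Without privacy, exact recovery by spectral
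clustering at logarithmic degree is known \citep{AFWZ,SWZ,Lei,DXY}. The
standard tool is leave-one-out analysis. It builds an auxiliary eigenspace
for each node, compares it with the observed one by Davis--Kahan, and solves
the resulting system of self-bounding inequalities. \citet{BV} iterate this
construction by deleting more and more nodes.

The work closest to ours expands the eigenvectors in a Neumann series
\citep{EKYY,EBW,CTP}. That reduction is very short, and we adopt it. It
requires a bound on the entries of $W^kv$, which those papers base on the
combinatorial moment calculation of \citet[Lemma~7.10]{EKYY}. The resulting
eigenvector bounds assume $d\ge(\log n)^{2+c}$, and so do not cover the
theorem of \citet{WS}. Lemma~\ref{lem:powers} replaces that calculation and
reaches $d\asymp\log n$. Its ingredients are familiar. The last-visit
decomposition is classical for Markov chains, moments of order $\log n$ are a
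standard way to bound a maximum, and deleting a node to gain independence is
the leave-one-out idea. We apply the deletion to a matrix power instead of an
eigenvector, so the comparison step becomes an identity.

\subsection{Organization and Notations}

Section~\ref{sec:prelim} recalls the model and the algorithm.
Section~\ref{sec:dp} states the privacy guarantee, and
Section~\ref{sec:main} states the accuracy results. The supplementary
material at the end contains the proofs: Section~\ref{sec:proofmain} for
accuracy and Section~\ref{sec:proofdp} for privacy.

We use $\|T\|$ and $\|T\|_F$ for the spectral and Frobenius norms,
$\|T\|_\infty$ for the largest absolute row sum, and $\|T\|_{2,\infty}$ for
the largest Euclidean row norm. For symmetric $T$, $\lambda_k(T)$ is the
$k$th largest absolute value of an eigenvalue. Weyl's inequality says that
corresponding singular values of $T$ and $T'$ differ by at most $\|T-T'\|$.
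For a random variable $S$, put $\|S\|_{L^p}=(\E|S|^p)^{1/p}$. Positive
constants $c,C$ depend only on the model constants $(C_0,\rho,K)$ below. The
threshold $C_1$ is chosen last, and $c,C$ do not depend on it. Throughout,
$n>K\ge2$.

\section{Spectral Community Detection and NetPTR}\label{sec:prelim}

\subsection{Network Model}

Under the DCSBM, $A$ is symmetric with zero diagonal, and the entries
$A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij})$, $i<j$, are independent. Here
$\Omega=\Theta\Pi P\Pi^\top\Theta$, with
$\Theta=\mathrm{diag}(\theta_1,\ldots,\theta_n)$ and
$\Pi_{ik}=1\{\ell(i)=k\}$. Fix $C_0>1$ and $\rho\in(0,1]$. For
$\theta_0\in(0,1]$, write $d=n\theta_0^2$. As in \citet{WS}, we say that
$\Omega\in\mathcal M_{\theta_0,C_0,\rho}$ if every community has at least
$\rho n$ nodes and
\[
\theta_0/C_0<\theta_i<C_0\theta_0,\qquad
C_0^{-1}<\lambda_K(P)\le\lambda_1(P)<C_0,\qquad
\|\Omega\|_\infty\le d .
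\]
Our tuning constants are
\begin{equation}\label{eq:constants}
a_0=\frac{\rho}{3C_0^3},\qquad A_0=3\beta,\qquad\text{where }
\beta=\frac{C_0^2}{\sqrt\rho}.
\end{equation}

Let $D$ be the diagonal matrix of the column norms of $\Theta\Pi$, so that
$\rho d/C_0^2\le D_{kk}^2\le C_0^2d$. The matrix $Z=\Theta\Pi D^{-1}$ has
orthonormal columns, and $\Omega=Z(DPD)Z^\top$. Hence
\begin{equation}\label{eq:population}
e_i^\top Z=z_ie_{\ell(i)}^\top\ \text{ with }\
\frac1{\beta\sqrt n}\le z_i\le\frac{\beta}{\sqrt n},\qquad
\lambda_K(\Omega)\ge3a_0d,\qquad \lambda_{K+1}(\Omega)=0 .
\end{equation}

\subsection{Stability Certificate and Release Rule}

Let $\Xihat=\Xihat(A)\in\R^{n\times K}$ hold orthonormal eigenvectors for the
$K$ eigenvalues of $A$ that are largest in magnitude. With the abbreviations
$b=a_0d$ and $\mu=A_0/\sqrt n$, the two sensitivity levels of \citet{WS} are
\[
\alpha_E=\sqrt K\Bigl(\frac{5\sqrt2\mu}{b}+\frac{50\mu^2}{b^2}\Bigr),\qquad
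U_0=\frac{(4\sqrt2+1)\mu+\sqrt2\mu^2}{b}+\frac{5\sqrt2\mu+50\mu^3}{b^2},
\]
and their certificate $\gamma_E(A)$ is the positive part of
\begin{equation}\label{eq:gamma}
\min\Bigl\{\frac{d+b-\|A\|_\infty}{\sqrt2},\
\frac{\lambda_K(A)-b-3\sqrt2}{\sqrt2},\
\frac{\frac45b-\lambda_{K+1}(A)}{\sqrt2},\
\frac{\mu-\|\Xihat\|_{2,\infty}}{U_0}\Bigr\}.
\end{equation}

\begin{alg}[NetPTR; \citealp{WS}]\label{alg:netptr}
Set $M=1+\frac2\varepsilon\log\frac2\delta$ and
$\sigma=\frac{\alpha_E}{\varepsilon}\sqrt{2\log(2.5/\delta)}$.
\begin{enumerate}
\item Put $q(A)=1$ if $\gamma_E(A)>2M$, and
$q(A)=1/(1+e^{-\varepsilon(\gamma_E(A)-M)/2})$ otherwise.
\item With probability $1-q(A)$, return a fixed label vector
$\widetilde\ell_0$.
\item Otherwise form $\Xitilde=\Xihat+\sigma G$, where $G$ has independent
$N(0,1)$ entries. Scale the rows of $\Xitilde$ to unit vectors
$\widetilde r_1,\ldots,\widetilde r_n$, and return their $K$-means labels.
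\end{enumerate}
\end{alg}

We write $\widetilde\ell$ for the output. $K$-means returns a labeling that
minimizes the within-cluster sum of squares, and we take the
lexicographically first one.

\section{Edge Privacy of NetPTR}\label{sec:dp}

Write $A\sim_EA'$ when the two networks differ in exactly one edge. The
output is $(\varepsilon,\delta)$-edge-DP if
$\Pr\{\widetilde\ell(A)\in S\}\le
e^\varepsilon\Pr\{\widetilde\ell(A')\in S\}+\delta$ for all such pairs and
all sets $S$. This section uses no network model and allows any
$a_0\in(0,1]$ and $A_0>0$.

\begin{pro}\label{pro:edge}
Suppose that $a_0^2d\ge600$, $\gamma_E(A)>0$, and $A\sim_EA'$. Then
$\|\Xihat(A')-\Xihat(A)O\|_F\le3\mu/b$ for some orthogonal matrix $O$.
\end{pro}

Since $3\mu/b\le U_0$ and $3\mu/b\le0.3\,\alpha_E$, this one bound controls
both the certificate and the noise level. No separate $2\to\infty$ analysis
of a one-edge change is needed.

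\begin{thm}\label{thm:DP}
If $a_0^2d\ge600$ and $0<\varepsilon\le\log(1/\delta)$, then
Algorithm~\ref{alg:netptr} is $(\varepsilon,\delta)$-edge-DP.
\end{thm}

\citet{WS} state privacy without these two conditions, and we do not claim it
in that generality. The first condition holds throughout
Theorem~\ref{thm:main}, because $C_1$ is large. If the second fails, one can
run the algorithm with the smaller budget $\log(1/\delta)$. It is then
private, and the hypotheses of Theorem~\ref{thm:main} are preserved.

\section{Exact Recovery by NetPTR under the DCSBM}\label{sec:main}

\subsection{Powers of the Noise and Row-wise Perturbation}

Set
\[
p=\log_2n,\qquad \tau=4\sqrt{pd}.
\]
The matrix Bernstein inequality gives $\|A-\Omega\|\le\tau$ with high
probability. The next lemma says that, along the orbit of a fixed vector, the
noise obeys a comparable bound in the maximum norm.

\begin{lem}\label{lem:powers}
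Let $d\ge p$. Let $W$ be a symmetric $n\times n$ matrix with deterministic
diagonal, whose entries above the diagonal are independent, centered, and
bounded by $1$ in absolute value. Suppose that
$\sum_{l\ne i}\E W_{il}^2\le d$ for every $i$. Then, for each fixed
$v\in\R^n$,
\[
\Pr\bigl\{\|W\|\le\tau,\ \text{and }
\|W^kv\|_\infty>(8\tau)^k\|v\|_\infty\text{ for some }k\ge1\bigr\}
\le\frac1{n-1}.
\]
\end{lem}

The signal eigenvalues have order $d$, which is much larger than $8\tau$ once
$d/\log n$ is large. The Neumann series of a leading eigenvector then
converges geometrically in the maximum norm, and we obtain the following
bound.

\begin{pro}\label{pro:rows}
Let $\Omega\in\mathcal M_{\theta_0,C_0,\rho}$ and $d\ge C_1\log n$, with
$C_1$ sufficiently large. With probability at least $1-C/n$, there is an
orthogonal matrix $O$ such that
\[
\|A\|_\infty\le d+\frac b2,\qquad
\lambda_K(A)\ge2b,\qquad
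\lambda_{K+1}(A)\le\frac b{16},\qquad
\|\Xihat-ZO\|_{2,\infty}\le\frac{C\tau}{d\sqrt n}.
\]
\end{pro}

The four inequalities correspond to the four terms of the certificate. The
last one also identifies the communities, since the rows of $ZO$ point in $K$
orthogonal directions, one for each label.

\subsection{Upper Bound and Consistency}

\begin{thm}\label{thm:main}
Fix $C_0,\rho,K$, and take $a_0,A_0$ from \eqref{eq:constants}. There is a
constant $C_1=C_1(C_0,\rho,K)$ with the following property. If $A$ follows
the DCSBM with $\Omega\in\mathcal M_{\theta_0,C_0,\rho}$ and
\[
d\ge C_1\log n,\qquad 0<\delta\le1/n,\qquad
\varepsilon d\ge C_1\log(1/\delta),
\]
then, with probability at least $1-C/n$, Algorithm~\ref{alg:netptr} returns
$\widetilde\ell=\pi\circ\ell$ for some permutation $\pi$ of $[K]$.
\end{thm}

For this algorithm, the condition on $\varepsilon$ is sharp up to a constant.
Indeed, $\gamma_E\le a_0d$ for every network, so
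$\varepsilon a_0d\le\log(1/\delta)$ forces $q(A)\le\sqrt\delta$.

\begin{cor}[Main theorem of \citealp{WS}]\label{cor:WS}
Let $a_0,A_0,C_1$ be as above, $\Omega\in\mathcal M_{\theta_0,C_0,\rho}$, and
$n\theta_0^2>C_1\log n$. Suppose that
\[
\varepsilon\ge\frac{\log n}{a_0\theta_0^2n},\qquad
\frac1n\ge\delta\ge\exp\Bigl(-\frac{a_0\theta_0^2n\varepsilon}{\log n}\Bigr).
\]
With probability $1-O(1/n)$, some permutation $\pi$ of $[K]$ satisfies
\[
\frac1n\bigl|\{i:\widetilde\ell(i)\ne\pi\circ\ell(i)\}\bigr|
\le C\Bigl(\frac{K}{\theta_0^2n}
+\frac{K^2\log(2.5/\delta)}{\varepsilon^2\theta_0^4n^2}\Bigr).
\]
Moreover, $\widetilde\ell=\pi\circ\ell$ with probability $1-O(1/n)$, whether
or not $\theta_0^2\sqrt n\ge1/a_0$.
\end{cor}

\begin{proof}
The lower bound on $\delta$ says that
$\varepsilon d\ge a_0^{-1}\log n\cdot\log(1/\delta)$. For $n\ge e^{a_0C_1}$,
Theorem~\ref{thm:main} therefore applies, and the misclustering rate is zero.
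Smaller $n$ are absorbed by the constant in $O(1/n)$.
\end{proof}

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Proof of the Main Theorem}\label{sec:proofmain}

\subsection{Proof of Lemma~\ref{lem:powers}}

Assume $\|v\|_\infty=1$ and put $X=W/\tau$. Given a node $i$, let $x^\top$ be
row $i$ of $X$ with its diagonal entry set to zero, and let $Y$ be $X$ with
row and column $i$ set to zero. Then $x$ and $Y$ are independent,
$\|Y\|\le\|X\|$, and $\tau Y$ again satisfies the hypotheses of the lemma.

We use the standard moment bound
\begin{equation}\label{eq:row}
\|x^\top y\|_{L^p}\le\|y\|_\infty\qquad\text{for every fixed }y\in\R^n .
\end{equation}
To check it, take $\|y\|_\infty=1$ and
$S=\sqrt{p/d}\,\sum_{l\ne i}W_{il}y_l$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
we have $\E e^{\pm S}\le e^p$. Since $|S|^p\le(p/e)^pe^{|S|}$, it follows
that $\|S\|_{L^p}\le2p$. Finally, $x^\top y=S/(4p)$.

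We now show by induction on $k$, for all admissible $W$ at once, that
\begin{equation}\label{eq:induction}
\bigl\|\,1\{\|X\|\le1\}\,\|X^kv\|_\infty\bigr\|_{L^p}\le4^k .
\end{equation}
The case $k=0$ is trivial. For $k\ge1$, the entry $(X^kv)_i$ is a sum over
walks of length $k$ that start at $i$. Such a walk either ends at $i$, or
leaves $i$ for the last time and then takes $j$ further steps that avoid $i$.
Thus
\[
(X^kv)_i=(X^k)_{ii}\,v_i+\sum_{j=0}^{k-1}(X^{k-1-j})_{ii}\;x^\top Y^jv .
\]
If $\|X\|\le1$, then $\|Y\|\le1$, and each diagonal factor is at most $1$ in
absolute value. Hence
\[
1\{\|X\|\le1\}\,|(X^kv)_i|\le1+\sum_{j=0}^{k-1}|x^\top y_j|,
\qquad y_j=1\{\|Y\|\le1\}\,Y^jv .
\]
Apply \eqref{eq:row} conditionally on $Y$, and then apply the induction
hypothesis to $Y$. This gives $\|x^\top y_j\|_{L^p}\le4^j$. Taking the
maximum over $i$ multiplies an $L^p$ bound by at most $n^{1/p}=2$. So the
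left side of \eqref{eq:induction} is at most $2\{1+(4^k-1)/3\}\le4^k$, which
completes the induction.

By Markov's inequality,
$\Pr\{\|X\|\le1,\ \|X^kv\|_\infty>8^k\}\le2^{-kp}=n^{-k}$. Summing over
$k\ge1$ proves the lemma. \qed

\subsection{Proof of Proposition~\ref{pro:rows}}

Let $W=A-\Omega$. Since $\tau/d\le5/\sqrt{C_1}$, a large $C_1$ ensures that
$p\le d$, $\tau\le b/16$, and $C_0^3\le\sqrt{pd}$. The matrix $W$ satisfies
the hypotheses of Lemma~\ref{lem:powers}, because $\E W_{il}^2\le\Omega_{il}$
for $l\ne i$.

The matrix Bernstein inequality \citep[Theorem~1.4]{Tropp} states that
independent, centered, symmetric $n\times n$ matrices $T_m$ with
$\|T_m\|\le1$ and $\|\sum_m\E T_m^2\|\le d$ satisfy
\[
\Pr\Bigl\{\Bigl\|\sum_mT_m\Bigr\|\ge t\Bigr\}
\le2n\exp\Bigl(-\frac{t^2}{2d+2t/3}\Bigr).
\]
Apply it to $W_{ij}(e_ie_j^\top+e_je_i^\top)$, $i<j$, with $t=3\sqrt{pd}$.
The right side is at most $2ne^{-9p/4}\le2/n^2$. As
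$|W_{ii}|\le C_0^3\le\sqrt{pd}$, we get $\|W\|\le\tau$ outside this event. By
Lemma~\ref{lem:powers}, with probability at least $1-C/n$ we have both
$\|W\|\le\tau$ and
\begin{equation}\label{eq:event}
\|W^kv\|_\infty\le(8\tau)^k\|v\|_\infty\qquad
\text{for all }k\ge1\text{ and }v\in\{\mathbf 1_n,Ze_1,\ldots,Ze_K\}.
\end{equation}

On this event,
$\|A\|_\infty=\|\Omega\mathbf 1_n+W\mathbf 1_n\|_\infty\le d+8\tau\le d+b/2$.
The two eigenvalue bounds follow from \eqref{eq:population} and Weyl's
inequality.

Let $u$ be a column of $\Xihat$ with eigenvalue $\lambda$, so that
$|\lambda|\ge2b\ge32\tau$. The vector $(I-W/\lambda)u=\Omega u/\lambda$ has
norm at most $2$ and lies in the range of $Z$. Write it as $Zh$, with
$\|h\|\le2$. Inverting $I-W/\lambda$ by its Neumann series and using
\eqref{eq:event} gives
\[
\|u-Zh\|_\infty=\Bigl\|\sum_{k\ge1}\lambda^{-k}W^kZh\Bigr\|_\infty
\le\frac{2\sqrt K\beta}{\sqrt n}\sum_{k\ge1}\Bigl(\frac{8\tau}{|\lambda|}\Bigr)^k
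\le\frac{C\tau}{d\sqrt n}.
\]
Collect the $K$ vectors $h$ in a matrix $H$. Then
$\|\Xihat-ZH\|_{2,\infty}\le C\tau/(d\sqrt n)$, and so
$\|\Xihat-ZH\|\le C\tau/d$. Both $\Xihat$ and $Z$ have orthonormal columns,
so the singular values of $H$ lie within $C\tau/d$ of $1$. Replacing them by
$1$ gives an orthogonal matrix $O$ with
$\|Z(H-O)\|_{2,\infty}\le(\beta/\sqrt n)\|H-O\|\le C\tau/(d\sqrt n)$. The
triangle inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event of Proposition~\ref{pro:rows}, and recall that
$\tau/d\le5/\sqrt{C_1}$. Each step below holds once $C_1$ is large enough.

{\it The test passes.} The first three numerators in \eqref{eq:gamma} are at
least $b/2$. The fourth is at least $\beta/\sqrt n$, because
$\|\Xihat\|_{2,\infty}\le2\beta/\sqrt n$. Also $U_0\le C/(d\sqrt n)$.
Therefore
\[
\gamma_E(A)\ge cd>2+8d/C_1\ge2M,
\]
and $q(A)=1$.

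{\it The noise is small in every row.} Since $\alpha_E\le C/(d\sqrt n)$,
\[
\sigma\le\frac{C\sqrt{\log(1/\delta)}}{\varepsilon d\sqrt n}
\le\frac{C}{C_1\sqrt{n\log(1/\delta)}}
\le\frac{C}{C_1\sqrt{n\log n}}.
\]
With probability at least $1-2K/n$, all entries of $G$ are at most
$2\sqrt{\log n}$ in absolute value. Then
$\|\Xitilde-ZO\|_{2,\infty}\le C/\sqrt{C_1n}$. Let $o_1,\ldots,o_K$ be the
rows of $O$. Row $i$ of $ZO$ is $z_io_{\ell(i)}$, with
$z_i\ge1/(\beta\sqrt n)$. The inequality
$\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|y\|$ now yields
\[
\|\widetilde r_i-o_{\ell(i)}\|\le C/\sqrt{C_1}\le\sqrt\rho/6
\qquad\text{for every }i .
\]

{\it $K$-means makes no error.} The centers $o_1,\ldots,o_K$ have cost at
most $\rho n/36$, so the optimal centers do too. Community $k$ has at least
$\rho n$ nodes, so one of its points lies within $1/6$ of an optimal center.
Call this center $m_k$; then $\|m_k-o_k\|\le1/3$. The $o_k$ are $\sqrt2$
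apart, so $m_1,\ldots,m_K$ are distinct and exhaust the optimal centers.
Every point of community $k$ is within $1/2$ of $m_k$, and at least
$\sqrt2-1/2>1/2$ from each other center. An optimal labeling assigns each
point to a nearest center, so it agrees with $\ell$ up to a permutation. \qed

\section{Proof of Edge Privacy}\label{sec:proofdp}

\subsection{Proof of Proposition~\ref{pro:edge}}

Write $U=\Xihat(A)$, $V=\Xihat(A')$, and
$E=A'-A=\pm(e_ie_j^\top+e_je_i^\top)$. Put $Q=I-VV^\top$ and $B=QA'=A'Q$. Let
$u$ be a column of $U$ with eigenvalue $\lambda$. Since $\gamma_E(A)>0$, we
have $|\lambda|\ge b+3\sqrt2$, and Weyl's inequality gives
$\|B\|\le\frac45b+1\le\frac45|\lambda|$.

All degrees of $A'$ are at most $d+b+1\le3d$, so its columns have norm at
most $\sqrt{3d}$. As $Eu$ has at most two nonzero entries,
$\|A'Eu\|\le\sqrt{6d}\,\|Eu\|\le(b/10)\|Eu\|$. Solving
$(\lambda I-B)Qu=-QEu$ by a Neumann series gives
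\[
\|Qu\|\le\frac{\|Eu\|}{|\lambda|}
+\sum_{k\ge1}\frac{\|B\|^{k-1}\|A'Eu\|}{|\lambda|^{k+1}}
\le\frac{\|Eu\|}{b}+\frac{5\|A'Eu\|}{b^2}\le\frac{3\|Eu\|}{2b}.
\]
Moreover, $\|EU\|_F^2\le2\|U\|_{2,\infty}^2\le2\mu^2$. If
$s_1,\ldots,s_K\in[0,1]$ are the singular values of $V^\top U$, then
\[
\min_O\|V-UO\|_F^2=2\sum_k(1-s_k)\le2\sum_k(1-s_k^2)=2\|QU\|_F^2
\le\frac{9\mu^2}{b^2},
\]
where the minimum is over orthogonal matrices. \qed

\subsection{Proof of Theorem~\ref{thm:DP}}

We follow the usual PTR argument \citep{DL,STW}. Fix $A\sim_EA'$ and a set
$S$ of label vectors, and let primes denote quantities computed from $A'$.

{\it The test.} If $\gamma_E>0$, each term of \eqref{eq:gamma} drops by at
most $1$ from $A$ to $A'$. This follows from $\|A'-A\|_\infty=1$, Weyl's
inequality, and Proposition~\ref{pro:edge} with $3\mu/b\le U_0$. Thus
$\gamma_E'\ge\gamma_E-1$, which is also true when $\gamma_E=0$. By symmetry,
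$|\gamma_E-\gamma_E'|\le1$. If both certificates are at most $2M$, then
$q/q'$ and $(1-q)/(1-q')$ are at most $e^{\varepsilon/2}$. Otherwise both
exceed $2M-1$, and $q,q'\ge1-\delta/2$. In either case,
\begin{equation}\label{eq:coin}
qs+(1-q)t\le e^{\varepsilon/2}\{q's+(1-q')t\}+\delta/2
\qquad\text{for all }s,t\in[0,1].
\end{equation}

{\it The release.} Let $\nu$ be the probability that Step~3, run on $A$,
returns a label vector in $S$. Put $s=\min\{1,e^{\varepsilon/2}\nu'\}$. We
claim that $q\nu\le qs+\delta/2$. If $\gamma_E=0$, this holds because
$q\le\delta/2$.

Suppose $\gamma_E>0$. Replacing $\Xihat$ by $\Xihat O$ does not change $\nu$,
because the law of $G$ and the $K$-means cost are rotation invariant. By
Proposition~\ref{pro:edge}, we may therefore assume that the means of the two
Gaussian matrices are at Frobenius distance $r\sigma\le0.3\,\alpha_E$. Then
$r\le0.3\,\varepsilon/\sqrt{2L}$, where $L=\log(2.5/\delta)\ge\varepsilon$.
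Their log-likelihood ratio has law $N(r^2/2,r^2)$ under $A$. It is at most
$r^2/2+r\sqrt{2L}\le\varepsilon/2$, except with probability at most
$e^{-L}\le\delta/2$. Hence $\nu\le s+\delta/2$, which proves the claim.

With $t=1\{\widetilde\ell_0\in S\}$, the claim and \eqref{eq:coin} give
\[
\Pr\{\widetilde\ell(A)\in S\}=q\nu+(1-q)t
\le e^{\varepsilon/2}\{q's+(1-q')t\}+\delta
\le e^{\varepsilon}\Pr\{\widetilde\ell(A')\in S\}+\delta ,
\]
as required. \qed

\end{document}
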